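# ON STRONG CONSISTENCY OF A RECURSIVE KERNEL-TYPE DENSITY ESTIMATOR WITHOUT RATES OF MIXING

Claude

*Autonomous unpublished manuscript*

*Key words and phrases :* Recursive estimation; Harris recurrence; Absolute regularity; Strong Borel-Cantelli property; Lyapunov exponents.

**Abstract**

For independent observations, Devroye and Györfi (1985) showed that weak and strong, pointwise and $L_1$-consistency of Deheuvels' estimator are all equivalent to one bandwidth condition. For nonincreasing bandwidths, we prove this equivalence, with the same condition, for every stationary Harris recurrent Markov process and every stationary absolutely regular process with a marginal density. No rate of mixing and no joint density is assumed. A version for compactly supported Riemann integrable kernels, at points where the density is positive, holds for orbits of $C^{1+\alpha}$ diffeomorphisms of compact manifolds under any ergodic absolutely continuous invariant measure with nonzero Lyapunov exponents. It gives these systems the strong Borel-Cantelli property for nested balls about almost every centre.

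## 1. INTRODUCTION

The recursive density estimator of Deheuvels (1974) is completely understood for independent observations in $R^d$. Devroye and Györfi (1985), p. 194, proved that all the usual kinds of consistency coincide for it. For nonincreasing bandwidths they hold exactly when $h_n\to0$ and $\sum h_n^d=\infty$. Mishra and Prakasa Rao (1995) took up the question whether this theorem survives under Markov dependence. They obtained it for $d=1$ under the $G_2$-condition of Rosenblatt (1970), which forces exponential mixing, and for $\sum_{i\le n}h_i\simeq n^r$ with $3/4<r<1$.

Other work on dependent samples is mainly of two kinds. Masry and Györfi (1987) and Tran (1989), among others, tie the bandwidths to a rate of mixing. Hang et al. (2018) do so for the nonrecursive estimator and dynamical systems. Györfi (1981), Yakowitz (1989) and Györfi and Masry (1990) have results which need no rate, but these assume that conditional distributions have densities. Ergodicity alone is not enough for any estimator (Adams and Nobel (1998)).

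The difficult statement is almost sure convergence at a point. For the uniform kernel it says that the number of $i\le n$ with $|X_i-x|\le h_i$ is asymptotic to its mean, however slowly this mean diverges. This is the strong Borel-Cantelli property. Dedecker, Merlevède and Rio (2019) showed, by examples of positively recurrent Markov chains, that for a given nested sequence of sets even the ordinary Borel-Cantelli property requires a rate of mixing. For nonuniformly hyperbolic systems, the strong property has been derived from rates of decay of correlations (Haydn et al. (2013), Luzia (2014)). Gouëzel (2007) treats slowly mixing intermittent interval maps, but obtains the ordinary property only.

We show that, at almost every point, no rate is needed. Theorem 3.1 gives the Devroye-Györfi equivalence, for nonincreasing bandwidths, for all stationary Harris recurrent or absolutely regular processes with a marginal density. Theorem 4.1 gives it, with the restrictions stated in the abstract, for diffeomorphisms with nonzero Lyapunov exponents.

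The proof rests on two observations. First, every absolutely regular process has a stationary set of random "cut points" which can take the place of regeneration times. Second, the visits made between two cut points cannot be heavily clustered at many scales at once. Their total effect over all scales is bounded by a multiple of the length of the block, and this length has finite mean by Kac's formula.

The cut points are related to the splitting indices of Marton and Shields (1994). We also adapt the inequality of Hoffmann-Jørgensen (1974), the subsequence argument of Etemadi (1983) and the martingale method of Györfi (1981).

## 2. PRELIMINARIES

Let $\{X_i\}$ be a strictly stationary process in $R^d$ with marginal density $f$, and let $h_1\ge h_2\ge\dots>0$. Deheuvels' estimator is
$$f_n(x)=\frac1{H_n}\sum_{i=1}^nK_i(x),\qquad K_i(x)=K\Big(\frac{x-X_i}{h_i}\Big),\qquad H_n=\sum_{i=1}^nh_i^d .$$
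Every kernel $K$ below is a bounded nonnegative Borel function satisfying the condition of Devroye and Györfi,
$$\int_0^\infty u^{d-1}\gamma(u)\,du<\infty,\quad\text{where }\gamma(u)=\sup_{|z|\ge u}K(z).\tag{2.1}$$
Put $a_0=e\gamma(0)$ and $a_r=e\gamma(2^{r-1})$ for $r\ge1$. Then
$$K(z)\le\Gamma(z):=\sum_{r\ge0}a_re^{-|z|/2^r},\qquad\sum_{r\ge0}a_r2^{rd}<\infty .\tag{2.2}$$
If $Q$ is $K$ or $\Gamma$, $Q_h(z)=h^{-d}Q(z/h)$ and $\varphi\in L_1(R^d)$, then
$$Q_h*\varphi\to\varphi\int Q\quad\text{a.e. as }h\to0\tag{2.3}$$
(cf. Stein (1970), pp. 62-63).

Let $\xi=\{\xi_i,\ -\infty<i<\infty\}$ be a strictly stationary process in a Polish space, realized on its sequence space $(\Omega,P)$ with shift $\sigma$. Let $\mathcal F_a^b$ be generated by $\xi_i$, $a\le i\le b$, and write $\mathcal F^b=\mathcal F_{-\infty}^b$, $\mathcal F_a=\mathcal F_a^\infty$. Let $\lambda_g$ be the joint law of the past $(\xi_i)_{i\le-g}$ and the future $(\xi_i)_{i\ge0}$, and let $\rho_g$ be the product of their laws. Define
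$$\beta(g)=\sup_A|\lambda_g(A)-\rho_g(A)| .$$
The process is *absolutely regular* if $\beta(g)\to0$ as $g\to\infty$.

**Definition 2.1.** The process $\xi$ satisfies the *$\beta$-condition* if it is ergodic and $\beta(m)<1$ for some $m\ge1$.

Every absolutely regular process satisfies this condition. So does every stationary Harris recurrent Markov process, periodic or not, and every instantaneous function of one (cf. Bradley (2005), Section 3).

We use the following theorem of Berbee (1979); see also Bradley (2005), Section 4. Under the $\beta$-condition, the double tail $\sigma$-field $\bigcap_n(\mathcal F^{-n}\vee\mathcal F_n)$ is generated, up to null sets, by a finite number $q$ of atoms, each of probability $1/q$. Conditionally on any atom, the blocks $(\xi_{(k-1)q+1},\dots,\xi_{kq})$ form a stationary absolutely regular process.

Intervals of indices are intervals of integers. The letter $C$ denotes finite constants which may depend on $x$ and other fixed parameters, but not on time indices.

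## 3. MAIN RESULT

**Theorem 3.1 :** Suppose the strictly stationary process $\{X_i\}$ satisfies the $\beta$-condition and has a marginal density $f$. Let $K$ be a bounded density satisfying (2.1), and let $\{h_n\}$ be nonincreasing. Then the following statements are equivalent :

(A) $f_n(x)\to f(x)$ almost surely, for almost all $x$;

(B) $f_n(x)\to f(x)$ in probability, for almost all $x$;

(C) $h_n\to0$ and $\sum_{n}h_n^d=\infty$;

(D) $\int|f_n-f|\to0$ almost surely;

(E) $\int|f_n-f|\to0$ in probability.

The lemmas are stated in a wider setting, which is needed in Section 4. In them $X_i=X_0\circ\sigma^i$, where $X_0$ is any function of the whole sequence $\xi$ with a density $f$, and $\int K$ need not be one. Condition (C) is assumed up to and including Lemma 3.7.

**Definition 3.1.** A point $x$ is *regular* if there are constants $c\ge0$, $C$ and $\mathcal F_{i-m_i}^{i+m_i}$-measurable variables $Z_i$, $i\ge1$, where $m_i=\lceil c\log(i+c)\rceil$, such that almost surely
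$$0\le Z_i\le K_i(x),\qquad\sum_{i\ge1}(K_i(x)-Z_i)\le C,\qquad\sum_{j=i}^{i+m_i}Z_j\le CH_i^{1/2}.\tag{3.1}$$

In Theorem 3.1 every point is regular, with $\xi_i=X_i$, $m_i=0$ and $Z_i=K_i(x)$.

Both $i+m_i$ and $i-m_i$ are nondecreasing, and finitely many $Z_i$ may always be replaced by zero. Since $H_{2i}\le2H_i$, covering by boundedly many windows $[j,j+m_j]$ gives, for every fixed $a$,
$$\sum_{j\ge1,\ |j-i|\le a(m_i+1)}Z_j\le C_aH_i^{1/2}.\tag{3.2}$$
Write $S(J)=\sum_{i\in J}Z_i$, $S_n=S([1,n])$ and $\ell=f(x)\int K$. By (2.3) and (3.1),
$$ES_n/H_n\to\ell\quad\text{for almost every regular }x.\tag{3.3}$$

Given $\varepsilon>0$, let $n_k$ be the least $n$ with $H_n\ge(1+\varepsilon)^k$. Then $H_{n_k}\le(1+\varepsilon)^k+h_1^d$. As $S_n$ is nondecreasing, the upper and lower limits of $S_n/H_n$ differ from those along $\{n_k\}$ by a factor of at most $1+\varepsilon$.

In Lemmas 3.1-3.6, $\xi$ is absolutely regular. For $g\ge1$ write
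$$\lambda_g\wedge\rho_g=u\,\lambda_g=(1-w)\,\rho_g,\qquad0\le u,w\le1 .$$
We regard $u$ as a random variable and put $u_t=u\circ\sigma^t$. We regard $w(\omega,\omega')$ as a function of the past of $\omega$ and the future of $\omega'$. Then $E(1-u_t)=\iint w\,dP\,dP=\beta(g)$.

Let $U,V\ge0$ be bounded and measurable with respect to $\mathcal F^{t-g}$ and $\mathcal F_t$ respectively. The inequalities $u\lambda_g\le\rho_g$ and $(1-w)\rho_g\le\lambda_g$ give
$$E(UVu_t)\le EU\,EV,\tag{3.4}$$
$$EV-E(V|\mathcal F^{t-g})(\omega)\le\int V(\omega')\,w(\sigma^t\omega,\sigma^t\omega')\,P(d\omega')\quad\text{a.s.}\tag{3.5}$$

**Lemma 3.1 :** Let $0<\varepsilon\le1/4$. There are an integer $g\ge1$ and an event $G$ with $P(G)\ge1-\varepsilon$ having the following property. Call $t$ a *cut point* if $\sigma^t\omega\in G$. For each nonempty finite interval $I=[a,b]$ and $b\le j\le\infty$, there is an $\mathcal F^j$-measurable variable $u_{I,j}\in[0,1]$ such that

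(i) $u_{I,j}\ge1-\varepsilon$ a.s. on the event that $I$ contains a cut point;

(ii) $E(UVu_{I,j})\le EU\,EV$ whenever $U,V\ge0$ are bounded, $U$ is $\mathcal F^{a-g}$-measurable and $V$ is $\mathcal F_b^j$-measurable.

**Proof :** The sequence $\eta_t=\sup_{j\ge t}E(1-u_t|\mathcal F^j)$ is stationary. We have $\eta_t\ge1-u_t$ a.s. by martingale convergence, and $E\eta_0\le2\beta(g)^{1/2}$ by Doob's $L_2$ inequality.

Let $G$ be the event that the average of $\eta_t$ over every finite interval containing $0$ is at most $\varepsilon$. The maximal ergodic theorem for $\sigma$ and $\sigma^{-1}$ gives $P(G^c)\le4\beta(g)^{1/2}/\varepsilon$, which is at most $\varepsilon$ for large $g$. Put
$$u_{I,j}=\frac1{|I|}\sum_{t\in I}E(u_t|\mathcal F^j).$$
Then (i) is immediate. Since $UV$ is $\mathcal F^j$-measurable, (ii) follows from (3.4). ∎

Fix $\varepsilon$, $g$ and $G$ as in Lemma 3.1, and put $\kappa=(1-\varepsilon)^{-2}<2$. Write $i\prec j$ if the interval
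$$I(i,j)=[\,i+m_i+g,\ j-m_j\,]$$
contains a cut point. This relation is preserved when $i$ is decreased or $j$ is increased. Define
$$M_n=\max\{S([i,j]):1\le i\le j\le n,\ i\not\prec j\},$$
$$D(J)=S(J)-\kappa ES(J),\qquad D_n=\max\{D(J):J\subset[1,n]\text{ an interval}\}.$$

**Lemma 3.2 :** For every interval $J\subset[1,n]$ and every integer $p\ge1$,
$$P\big(D(J)>2pM_n\big)\le(1-\varepsilon)^p .$$

**Proof :** Let $i_1<\dots<i_p$ be such that the intervals $I_r=I(i_{r-1},i_r)$ are nonempty, and put $j_r=i_r+m_{i_r}$. By Lemma 3.1(i),
$$1\{i_1\prec\dots\prec i_p\}\le(1-\varepsilon)^{-p}\prod_{r=2}^pu_{I_r,j_r}.$$
The product $U_r=Z_{i_1}\prod_{s=2}^rZ_{i_s}u_{I_s,j_s}$ is $\mathcal F^{j_r}$-measurable. Hence $EU_r\le EU_{r-1}EZ_{i_r}$ by Lemma 3.1(ii). Summing over indices in $J$,
$$E\Big[p!\sum_{i_1\prec\dots\prec i_p}Z_{i_1}\cdots Z_{i_p}\Big]\le\Big(\frac{ES(J)}{1-\varepsilon}\Big)^p.\tag{3.6}$$

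The expression in brackets is the sum of $Z_{i_1}\cdots Z_{i_p}$ over all ordered $p$-tuples in $J$ whose entries are pairwise comparable under $\prec$. The indices in $J$ which are not comparable with a given $i\in J$ form an interval around $i$, of total weight at most $2M_n$. Choosing the entries one after another, we see that the expression is at least $(S(J)-2pM_n)_+^p$. The lemma follows from (3.6) and Markov's inequality. ∎

The next lemma squares a tail probability. The event $A$ will serve to exclude a very long block at the start of the sample.

**Lemma 3.3 :** For every event $A$ and $\delta>0$ there is an event $A_\delta\subset A$, with $P(A\setminus A_\delta)\le2\delta$, such that for all $n$ and $s>0$,
$$P(A_\delta,\ D_n>3s)\le2\delta^{-2}P(A,\ D_n>s)^2+P(A,\ M_n>s).$$

**Proof :** Let $A_\delta$ be the part of $A$ on which $P(A|\mathcal F^i)\ge\delta$ and $P(A|\mathcal F_i)\ge\delta$ for all integers $i$. Decompose according to the least $i\in[-N,N]$ with $P(A|\mathcal F^i)<\delta$, and let $N\to\infty$. This shows that the first requirement removes from $A$ a set of probability at most $\delta$. The same holds for the second, using the greatest $i$.

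On $\{D_n>s\}$, consider the intervals $J\subset[1,n]$ with $D(J)>s$. Let $\tau$ be the least of their right endpoints and $\tau'$ the greatest of their left endpoints. Then $\{\tau=i\}\in\mathcal F^{i+m_i}$ and $\{\tau'=j\}\in\mathcal F_{j-m_j}$.

Suppose that $D([a,b])>3s$ and $M_n\le s$. Put $i=\max(\tau,a)$ and $j=\min(\tau',b)$. Both lie in $[a,b]$, and
$$D([a,i-1])\le s,\qquad D([j+1,b])\le s .$$
If $i>j$, then $i>\tau'$, so $D([i,b])\le s$ and $D([a,b])\le2s$, which is false. Thus $i\le j$ and $S([i,j])\ge D([i,j])>s\ge M_n$. It follows that $i\prec j$, and so $\tau\prec\tau'$.

For fixed $i,j$ with $I(i,j)$ nonempty, use Lemma 3.1 with $u_{I(i,j),\infty}$ and
$$U=1\{\tau=i\}P(A|\mathcal F^{i+m_i}),\qquad V=1\{\tau'=j\}P(A|\mathcal F_{j-m_j}).$$
This yields
$$P(A_\delta,\ \tau=i,\ \tau'=j,\ i\prec j)\le\frac{P(A,\ \tau=i)\,P(A,\ \tau'=j)}{\delta^2(1-\varepsilon)}.$$
Summation over $i$ and $j$ completes the proof. ∎

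We now bound the clustering of an arbitrary finite set of points over all scales. Put $\psi(y)=\min(y^{1/2},y^{-1/2})$ and $\Psi(y)=\min(y^{3/2},y^{1/2})=y\psi(y)$.

**Lemma 3.4 :** There is a constant $C$, depending only on $\Gamma$ and $d$, such that for all $N$ and $y_1,\dots,y_N\in R^d$,
$$\sum_{t\ge1}\int\Psi\Big(\frac1{H_t}\sum_{l=1}^N\Gamma\Big(\frac{x-y_l}{h_t}\Big)\Big)dx\le CN .$$

**Proof :** First let $\{b_t\}$ be any positive nonincreasing sequence. For each integer $j$, the indices $t$ with $2^j\le b_t/H_t<2^{j+1}$ form an interval. On it $H_t$ is less than twice its first value, so the sum of $h_t^d/H_t$ over it is at most $2$. Hence
$$\sum_{t\ge1}\frac{h_t^d}{H_t}\,\psi\Big(\frac{b_t}{H_t}\Big)\le C_0\tag{3.7}$$
with an absolute constant $C_0$.

Put
$$G_t^r(x)=\sum_{l=1}^N\sum_{s\ge r}a_s\exp\Big(-\frac{|x-y_l|}{2^sh_t}\Big).$$
This is nonincreasing in $t$, and it decreases to zero as $r\to\infty$. Since $\Psi(y)/y^{3/2}$ is nonincreasing, we have $\Psi(a)-\Psi(b)\le\frac32(a-b)\psi(a)$ for $0\le b<a$. Telescoping in $r$, and omitting terms with $a_r=0$, we get
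$$\Psi\Big(\frac{G_t^0(x)}{H_t}\Big)\le\frac32\sum_{l=1}^N\sum_{r\ge0}\frac{a_r}{H_t}\exp\Big(-\frac{|x-y_l|}{2^rh_t}\Big)\psi\Big(\frac{G_t^r(x)}{H_t}\Big).$$

In the term with indices $l,r$, substitute $x=y_l+2^rh_tz$. The ratio $G_t^r(x)/G_t^r(y_l)$ lies between $e^{-|z|}$ and $e^{|z|}$. So replacing $G_t^r(x)$ by $G_t^r(y_l)$ changes the value of $\psi$ by a factor of at most $e^{|z|/2}$. Therefore
$$\int\Psi\Big(\frac{G_t^0(x)}{H_t}\Big)dx\le\frac32\int e^{-|z|/2}dz\ \sum_{l=1}^N\sum_{r\ge0}a_r2^{rd}\,\frac{h_t^d}{H_t}\,\psi\Big(\frac{G_t^r(y_l)}{H_t}\Big).$$
Sum over $t$, using (3.7) with $b_t=G_t^r(y_l)$, and then use (2.2). ∎

**Lemma 3.5 :** For almost every regular $x$, $\limsup S_n/H_n\le\ell$ a.s.

**Proof :** Let $A$ be the event that $1$ is a cut point, and put
$$v_n=E\big[1_A\min(M_n/H_n,1)^2\big].$$
We first show that
$$\sum_kv_{n_k}<\infty\quad\text{for almost every regular }x.\tag{3.8}$$

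By ergodicity there are arbitrarily large cut points. If $t$ is a cut point and $t'$ is the next one, let $B_t=[t,t'-1]$. If $t$ is not a cut point, let $B_t$ be empty. Kac's formula says that $E|B_0|=1$. For $t\ge1$ put
$$Y_t(x)=\sum_{i\in B_t}\Gamma\Big(\frac{x-X_i}{h_t}\Big).$$
The family $(X_i)_{i\in B_t}$ has the same law for every $t$. Applying Lemma 3.4 to $(X_i)_{i\in B_0}$, we obtain
$$\int\sum_{t\ge1}E\,\Psi\big(Y_t(x)/H_t\big)\,dx\le C\,E|B_0|=C.\tag{3.9}$$
Fix a regular $x$ at which the integrand is finite and (3.3) holds.

Suppose that $A$ occurs, $1\le i\le j\le n$ and $i\not\prec j$. Then $I(i,j)$ is contained in one block $B_t$ with $1\le t\le n$. For $l\in B_t$ we have $h_l\le h_t$, so $S(I(i,j))\le Y_t(x)$. The rest of $[i,j]$ is covered by two windows of the form (3.2). Thus
$$M_n\le CH_n^{1/2}+\max_{1\le t\le n}Y_t(x)\quad\text{on }A .$$
Now $\min(y,1)^2\le\Psi(y)$, and $\Psi(by)\le b^{1/2}\Psi(y)$ for $b\le1$. Consequently
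$$\sum_kv_{n_k}\le\sum_k\frac C{H_{n_k}}+2\sum_{t\ge1}E\,\Psi\Big(\frac{Y_t(x)}{H_t}\Big)\sum_{k:\,n_k\ge t}\Big(\frac{H_t}{H_{n_k}}\Big)^{1/2}.$$
The last inner sum is bounded in $t$, since $H_{n_k}$ grows geometrically. This proves (3.8).

Next put $s=\varepsilon H_n$, with $n$ so large that $\sup K\le s/16$. By (3.3), we can split $[1,n]$ into at most $N$ intervals $J$ with $ES(J)\le s/8$, where $N$ does not depend on $n$.

Suppose that $D(J)\le2pM_n$ for each of these intervals. Any interval $J'\subset[1,n]$ is covered by some of them, with total mean at most $ES(J')+s/4$. Hence $D(J')\le2pNM_n+s/2$. By Lemma 3.2 and Markov's inequality,
$$P(A,\ D_n>s)\le N(1-\varepsilon)^p+P\Big(A,\ M_n>\frac s{4pN}\Big)\le C(p^{-2}+p^2v_n)$$
for all $p\ge1$. Take $p=\lceil v_n^{-1/4}\rceil$, or let $p\to\infty$ if $v_n=0$. We get $P(A,\ D_n>s)\le Cv_n^{1/2}$, and Lemma 3.3 gives
$$P(A_\delta,\ D_n>3\varepsilon H_n)\le C_\delta\,v_n .$$

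By (3.8) and the Borel-Cantelli lemma, and since $\delta$ is arbitrary,
$$\limsup S_n/H_n\le(1+\varepsilon)(\kappa\ell+3\varepsilon)\quad\text{a.s. on }A .$$
Here $P(A)\ge1-\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

**Lemma 3.6 :** For almost every regular $x$, $\liminf S_n/H_n\ge\ell$ a.s.

**Proof :** Now let $g\ge1$ and $\varepsilon>0$ be arbitrary. Put $L_i=[i-2m_i,\ i-m_i]$. For all large $i$, every $t\in L_i$ satisfies $t\ge1$ and $2m_i\le3m_t$. Replace $Z_i$ by zero for the remaining $i$; these indices then contribute nothing below. Define
$$\tilde Z_i=\frac1{m_i+1}\sum_{t\in L_i}E(Z_i|\mathcal F^{t-g}),\qquad\Delta_i=Z_i-\tilde Z_i .$$
The variable $\Delta_i$ is $\mathcal F^{i+m_i}$-measurable, and $E(\Delta_j|\mathcal F^{j-2m_j-g})=0$. So, for $i\le j$, $E\Delta_i\Delta_j=0$ unless $i$ belongs to
$$W_j=\{i\ge1:\ 0\le j-i<3m_j+g\}.$$

By (3.2), $S(W_j)\le CH_j^{1/2}$. For large $j$ and $i\in W_j$ we have $m_i+1\ge(m_j+1)/2$, and all these $L_i$ lie in one interval $L$ of at most $5m_j+g$ points. Therefore
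$$\sum_{i\in W_j}\tilde Z_i\le\frac2{m_j+1}\sum_{t\in L}E\big(S(W_j)\,\big|\,\mathcal F^{t-g}\big)\le CH_j^{1/2}.$$
The final bound also holds for small $j$, as $K$ is bounded. Since $\Delta_i\Delta_j\le Z_iZ_j+\tilde Z_i\tilde Z_j$ and $E\tilde Z_j=EZ_j$,
$$E\Big(\sum_{i\le n}\Delta_i\Big)^2\le CH_n^{1/2}ES_n\le CH_n^{3/2}.$$
By Chebyshev's inequality and the Borel-Cantelli lemma,
$$H_{n_k}^{-1}\sum_{i\le n_k}\Delta_i\to0\quad\text{a.s.}\tag{3.10}$$

It remains to bound $\tilde Z_i$ from below. Put
$$w^*(\omega,\omega')=\sup_{N\ge0}\frac1{N+1}\sum_{s=0}^Nw(\omega,\sigma^{-s}\omega').$$
The $L_2$ maximal ergodic inequality gives $\iint w^*dP\,dP\le2\beta(g)^{1/2}$. Consider the image of the measure $w^*\,dP\,dP$ under $(\omega,\omega')\mapsto(\omega,X_0(\omega'))$. It has a density $\varphi_g(\omega,y)\le f(y)$ with respect to $P(d\omega)\,dy$. Put
$$R_t(\omega)=\big(\Gamma_{h_t}*\varphi_g(\omega,\cdot)\big)(x).$$

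Let $t\in L_i$. By (3.5), the inequality $h_i\le h_t$ and stationarity,
$$EZ_i-E(Z_i|\mathcal F^{t-g})(\omega)\le\int\Gamma\Big(\frac{x-X_0(\omega')}{h_t}\Big)w(\sigma^t\omega,\sigma^{t-i}\omega')\,P(d\omega').$$
For fixed $t$, the indices $i$ concerned satisfy $0\le i-t\le3m_t$ and $m_i\ge m_t$. Divide by $m_i+1$, and sum first over $i$ and then over $t$. This gives
$$\sum_{i\le n}(EZ_i-\tilde Z_i)\le3\sum_{t=1}^nh_t^d\,R_t\circ\sigma^t\quad\text{a.s.}\tag{3.11}$$

By (2.3) and Fubini's theorem, for almost every $x$ we have
$$R_t\le\sup_s(\Gamma_{h_s}*f)(x)<\infty,\qquad R_t\to\varphi_g(\cdot,x)\int\Gamma\quad\text{a.s.}$$
The weights $h_t^d$ are nonincreasing with divergent sum. So the ergodic theorem and summation by parts give $H_n^{-1}\sum_{t\le n}h_t^dR\circ\sigma^t\to ER$ a.s. for every bounded $R$. Apply this to $R=\sup_{t\ge t_0}R_t$ and let $t_0\to\infty$. From (3.3), (3.10) and (3.11) we obtain
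$$\liminf_k\frac{S_{n_k}}{H_{n_k}}\ge\ell-3\,E\varphi_g(\cdot,x)\int\Gamma\quad\text{a.s.}$$
Since $\int E\varphi_g(\cdot,x)\,dx\le2\beta(g)^{1/2}$, Fatou's lemma shows that $\liminf_gE\varphi_g(\cdot,x)=0$ for almost every $x$. Thus $\liminf S_n/H_n\ge\ell/(1+\varepsilon)$ a.s., and $\varepsilon$ is arbitrary. ∎

**Lemma 3.7 :** If $\xi$ satisfies the $\beta$-condition and (C) holds, then for almost every regular $x$,
$$\frac1{H_n}\sum_{i\le n}K_i(x)\to f(x)\int K\quad\text{a.s.}$$

**Proof :** If $\xi$ is absolutely regular, this follows from (3.1) and Lemmas 3.5 and 3.6. In general, let $P'$ be $P$ conditioned on one of the $q$ atoms in Berbee's theorem, and fix $1\le r\le q$. Under $P'$, the variables $X_{(k-1)q+r}$ are a stationary function of the absolutely regular block process. They have a density $f^{(r)}\le qf$. The ergodic theorem for $\{X_i\}$ holds $P'$-a.s., and taking $P'$-expectations in it gives $q^{-1}\sum_rf^{(r)}=f$ a.e.

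The bandwidths $h_{(k-1)q+r}$ are nonincreasing, and the partial sums of their $d$-th powers are $H_{kq}/q+O(1)$. By (3.2), a regular point is also regular for this subsequence, with $qc$ in place of $c$. So the indices congruent to $r$ modulo $q$ contribute the limit $q^{-1}f^{(r)}(x)\int K$, $P'$-a.s. Sum over $r$, and repeat for each atom. ∎

**Lemma 3.8 :** If $\xi$ satisfies the $\beta$-condition, $K$ is a density and $\{h_n\}$ is nonincreasing, then (E) implies (C).

**Proof :** Let hats denote characteristic functions. Choose $\theta\ne0$ so small that $\hat f(\theta)\ne0$ and $\hat K(h_1\theta)\ne0$. Put $V=\exp(\sqrt{-1}\,\langle\theta,X_0\rangle)$ and $c_j=h_j^d\hat K(h_j\theta)$. By (E),
$$H_n^{-1}\sum_{j\le n}c_j\,V\circ\sigma^j\to\hat f(\theta)$$
boundedly and in probability. If $h_n\downarrow h>0$, taking expectations gives $\hat K(h\theta)=1$. This is impossible for a density.

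Suppose that $\sum h_n^d<\infty$. Then $\sum_jc_jV\circ\sigma^j$ is a.s. constant. Let $\mathcal T=\bigcap_n\mathcal F^{-n}$ and $V'=V-E(V|\mathcal T)$. As $\mathcal T$ is shift invariant, $\sum_jc_jV'\circ\sigma^j=0$.

The orthogonal complement of $L_2(\mathcal T)$ is the orthogonal sum of the spaces $L_2(\mathcal F^k)\ominus L_2(\mathcal F^{k-1})$, and $\sigma$ acts on it as a bilateral shift. Hence the spectral measure $\nu$ of $V'$ is absolutely continuous. We have $\int|\sum_jc_jz^j|^2\nu(dz)=0$. Since $\sum|c_j|<\infty$ and $c_1\ne0$, the power series is nonzero almost everywhere on the unit circle. Thus $V'=0$.

By Berbee's theorem $\mathcal T$ is finite up to null sets, so $V$ takes finitely many values a.s. This is impossible, because $X_0$ has a density. ∎

**Proof of Theorem 3.1 :** The implications (A) $\Rightarrow$ (B) and (D) $\Rightarrow$ (E) are trivial. As in Glick (1974), the identity
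$$\int|f_n-f|=2\int(f-f_n)_+,\tag{3.12}$$
with Fubini's theorem and dominated convergence, gives (A) $\Rightarrow$ (D) and (B) $\Rightarrow$ (E). Take $\xi_i=X_i$, so that every point is regular. Lemma 3.8 gives (E) $\Rightarrow$ (C), and Lemma 3.7 gives (C) $\Rightarrow$ (A). ∎

## 4. DETERMINISTIC MARKOV PROCESSES

Let $T$ be a $C^{1+\alpha}$ diffeomorphism of a compact connected Riemannian manifold $\mathcal M$ without boundary, of dimension $d\ge2$. Let $\mu$ be an ergodic invariant probability measure which is absolutely continuous with respect to volume.

Let $\chi$ be a smooth chart defined on an open set $O$ with $\mu(O)=1$. Normal coordinates off a cut locus are an example. If $Y$ has law $\mu$, then $X_i=\chi(T^iY)$ is a stationary Markov process with a marginal density $f$. It satisfies neither the $G_2$-condition nor the $\beta$-condition.

**Theorem 4.1 :** Suppose that no Lyapunov exponent of $\mu$ is zero. Let $K$ be a bounded, compactly supported, Riemann integrable density, and let $\{h_n\}$ be nonincreasing. Then (A)-(E) are equivalent, where (A) and (B) now refer to almost all $x$ with $f(x)>0$.

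**Corollary 4.1 :** Let $T$ and $\mu$ be as in Theorem 4.1, and let $r_n\downarrow0$ with $\sum r_n^d=\infty$. Then for $\mu$-almost every $y$, the Riemannian balls $B(y,r_i)$ satisfy
$$\frac{\#\{1\le i\le n:\ T^iz\in B(y,r_i)\}}{\sum_{i\le n}\mu(B(y,r_i))}\to1\quad\text{for $\mu$-almost every }z .$$

We need two lemmas, both consequences of known results. Since $\mu$ has no atoms and no zero exponent, it has exponents of both signs. By Pesin's formula its entropy equals the sum of the positive exponents, and so is positive. By Ruelle's inequality, the entropy of any invariant measure is at most the mean of that sum. See Barreira and Pesin (2007) for these facts.

**Lemma 4.1 :** There are a countable state topological Markov shift $\Sigma$, a map $\pi:\Sigma\to\mathcal M$ with $\pi\circ\sigma=T\circ\pi$, and an invariant probability $P$ on $\Sigma$ with $P\circ\pi^{-1}=\mu$, such that

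(i) for some $\vartheta<1$, $\operatorname{dist}(\pi\omega,\pi\omega')\le C\vartheta^m$ whenever $\omega_j=\omega'_j$ for $|j|\le m$;

(ii) the coordinate process satisfies the $\beta$-condition.

**Proof :** We use the coding of Sarig (2013) for $d=2$ and Ben Ovadia (2018) in general; see also Buzzi, Crovisier and Sarig (2025). It provides $\Sigma$, an equivariant map $\pi$ satisfying (i), and an ergodic lift $P$ of $\mu$. It has two further properties. First, $\pi$ preserves the entropy of every invariant probability. Second, the tangent space at $\pi\omega$ has a splitting $E^s(\omega)\oplus E^u(\omega)$, Hölder continuous in $\omega$, where $E^s$ is exponentially contracted by forward iterates and $E^u$ by backward iterates.

The function $\phi(\omega)=-\log|\det DT|_{E^u(\omega)}|$ is therefore bounded and Hölder continuous on $\Sigma$. By Ruelle's inequality, the entropy of $\nu$ plus $\int\phi\,d\nu$ is at most zero for every invariant probability $\nu$ on $\Sigma$. By Pesin's formula, equality holds for $P$. So $P$ is an equilibrium measure of $\phi$, with pressure zero, on the transitive component of $\Sigma$ which carries it.

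An equilibrium measure of a bounded Hölder function with finite pressure on a transitive Markov shift has the following property. For each symbol $a$ there is $C_a\ge1$ such that the cylinder probabilities satisfy
$$P[\mathbf a\mathbf b]\ge C_a^{-1}P[\mathbf a]\,P[\mathbf b]$$
whenever the word $\mathbf a$ ends in $a$ and the word $\mathbf a\mathbf b$ is admissible. See Sarig (2011), Corollary 3.2, and Ledrappier, Lima and Sarig (2016), proof of Theorem 3.5.

Choose symbols $a,b$ with $P[ab]>0$. Then $\lambda_1\ge C_a^{-1}\rho_1$ on $\{\xi_{-1}=a,\ \xi_0=b\}$. Hence $\beta(1)\le1-C_a^{-1}P[a]P[b]<1$. ∎

**Lemma 4.2** (cf. Saussol, Troubetzkoy and Vaienti (2003)) **:** There is $c_0>0$ such that, for $\mu$-almost every $y$ and all sufficiently small $r$,
$$T^kB(y,r)\cap B(y,r)=\emptyset\quad\text{for }1\le k\le c_0\log(1/r).$$

**Proof :** Cover $\mathcal M$ by finitely many balls $B(z,\rho)$, each radius being a point of differentiability of $\rho\mapsto\mu(B(z,\rho))$. If the balls are small, the partition which they generate has positive entropy under $T$. Let $N_\eta$ be the set of points whose distance from one of the centres differs from the corresponding radius by at most $\eta$. Then $\mu(N_\eta)=O(\eta)$. By the Borel-Cantelli lemma, for almost every $y$ and all large $k$, none of $y,\dots,T^{k-1}y$ lies in $N_{e^{-k}}$.

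Let $\Lambda\ge1$ be a Lipschitz constant of $T$. If $k$ is large and $\operatorname{dist}(y,T^ky)\le(e\Lambda)^{-k}$, then the first $k$ symbols of the itinerary of $y$ recur at time $k$. By Ornstein and Weiss (1993), their first recurrence time grows exponentially in $k$ for almost every $y$, at the rate of the entropy. So this happens for finitely many $k$ only. Almost every $y$ is nonperiodic, and therefore
$$\operatorname{dist}(y,T^ky)\ge c(y)(e\Lambda)^{-k}\quad\text{for all }k\ge1,$$
with $c(y)>0$. On the other hand, if $T^kB(y,r)$ meets $B(y,r)$, then $\operatorname{dist}(y,T^ky)\le2\Lambda^kr$. The two bounds prove the lemma. ∎

**Proof of Theorem 4.1 :** By Lemma 4.1 we may take $Y=\pi(\omega)$. Identity (3.12) involves only points with $f(x)>0$, and Lemma 3.8 applies. So it remains to prove (C) $\Rightarrow$ (A).

We make two reductions. The kernel lies between nonnegative, compactly supported Lipschitz functions whose integrals are arbitrarily close. Hence it is enough to prove convergence to $f(x)\int K$ for such Lipschitz $K$.

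Next, replace $h_i$ by $\max(h_i,i^{-2/d})$. This keeps the sequence nonincreasing and changes $H_n$ by a bounded amount. Each altered term $K_i(x)$, before or after the change, has integral at most $i^{-2}\int K$. So the altered terms have an a.s. finite sum for almost every $x$. We may thus assume that $h_i\ge i^{-2/d}$.

By Lemma 3.7, it suffices to show that $x=\chi(y)$ is regular whenever $y\in O$ satisfies Lemma 4.2. Let $F_i(z)=K((x-\chi(z))/h_i)$ on $O$ and $F_i=0$ elsewhere. For large $i$, the function $F_i$ is supported in $B(y,Ch_i)$ and has Lipschitz constant at most $C/h_i\le Ci^{2/d}$. For these $i$ put
$$Z_i(\omega)=\inf\{F_i(\pi\sigma^i\omega'):\ \omega'\in\Sigma,\ \omega'_j=\omega_j\text{ for }|j-i|\le m_i\},$$
and put $Z_i=0$ for the others. By Lemma 4.1(i), $0\le K_i(x)-Z_i\le Ci^{2/d}\vartheta^{m_i}$. This is summable if $c$ is large.

It remains to check the last inequality in (3.1) for large $i$. If $h_i^d\ge i^{-1/2}$, then $H_i\ge i^{1/2}$, and
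$$\sum_{j=i}^{i+m_i}Z_j\le(m_i+1)\sup K\le CH_i^{1/2}.$$
Otherwise, $Z_j>0$ with $j\ge i$ implies $T^jY\in B(y,Ci^{-1/(2d)})$. By Lemma 4.2, two such indices differ by at least a fixed multiple of $\log i$. So $[i,i+m_i]$ contains boundedly many of them, and the sum is bounded. ∎

**Proof of Corollary 4.1 :** Take $h_i=r_i$. Apply (A) and (2.3) to the normalized indicators of the countably many centred ellipsoids with rational coefficients. Let $x=\chi(y)$ be a point with $f(x)>0$ at which all these conclusions hold. There are two such ellipsoids $\mathcal E^-\subset\mathcal E^+$, with ratio of volumes arbitrarily close to one, for which
$$x+r\mathcal E^-\subset\chi(B(y,r))\subset x+r\mathcal E^+$$
for all small $r$. Both the numerator and the denominator in the corollary then lie between $(1+o(1))f(x)|\mathcal E^-|H_n$ and $(1+o(1))f(x)|\mathcal E^+|H_n$. ∎

## 5. REMARKS

**Remark 5.1 :** For independent observations the bandwidths need not be monotone. In Theorem 3.1 monotonicity cannot be dropped, even for a reversible Harris chain.

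Consider the chain on $(0,1)$ which stays at $y$ with probability $1-e^{-1/y}$, and otherwise moves to a point drawn from the density proportional to $e^{-1/z}$. It is aperiodic and Harris recurrent, with uniform invariant law, and
$$P(X_1=\dots=X_l)\ge\frac1{4\log l}\quad\text{for }l\ge3 .$$
Choose successive intervals $J_k$ of length $4^k$, with the gap $g_k$ before $J_k$ so long that $\beta(g_k)\le k^{-2}$. Put $h_i=2^{-k}$ on $J_k$ and $h_i=2^{-i}$ elsewhere. Then (C) holds.

By Lévy's conditional Borel-Cantelli lemma, the chain is a.s. constant on infinitely many $J_k$. Let $K$ be uniform on $[-1/2,1/2]$. At the end of each such $J_k$ we have $H_n\le3\cdot2^k$, so $f_n$ puts mass at least $1/3$ on an interval of length $2^{-k}$. Hence (D) and (A) fail.

**Remark 5.2 :** For a positive Harris recurrent chain with invariant density $f$, the implications from (C) to (A) and (D) hold under every initial law. Indeed, the convergence statements are tail events, and the part of the law of $X_n$ which is singular to the invariant law has mass tending to zero.

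**Remark 5.3 :** A Markov process satisfying the $G_2$-condition need not be Harris recurrent, but the conclusion of Theorem 3.1 holds for it by an elementary argument. The $G_2$-condition gives
$$\operatorname{var}\sum_{i\le n}K_i(x)\le C\sum_{i\le n}EK_i(x)^2\le CH_n$$
for almost every $x$. Chebyshev's inequality along $\{n_k\}$ then proves (C) $\Rightarrow$ (A). The proof of Lemma 3.8 applies because $\mathcal T$ is trivial. Thus the growth condition of Mishra and Prakasa Rao (1995) is not needed.

**Remark 5.4 :** Ergodicity cannot replace the dependence hypothesis of either theorem. For an ergodic torus rotation which is not badly approximable, Kurzweil (1955) found nonincreasing radii with $\sum r_n^d=\infty$ for which almost every target is hit only finitely often.
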